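# A Global Separation Principle for Rejecting Additive Trigonometric-Polynomial Disturbances in a Class of Uncertain Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinusoidal disturbances of unknown frequencies are usually rejected by combining an adaptive internal model with a feedback law designed for known disturbances. For nonlinear plants, global results of this kind rely on further properties such as matching, minimum phase, input-to-state stability or persistent excitation. We show that none of these is needed for nonautonomous plants that are linear up to input-output injection. The plant parameters and the frequencies may be unknown, with no known bounds. We assume that the disturbance is additive, that a bound on the number of sinusoids is known, and that the linear part of the plant and exosystem is observable. If a locally Lipschitz full-information feedback achieves global regulation, uniformly in the initial time and on bounded sets of states and parameters, then one finite-dimensional output feedback achieves regulation with bounded signals from every initial condition. The controller is smooth when the data are smooth. This is a solvability result, and it gives no convergence rate or noise margin. The principle can fail for other disturbance channels. For a scalar plant in which a unit sinusoid of unknown frequency acts through known pulses at times $t_k$, a controller of the same regularity exists if and only if $\ln t_{k+1}=O(t_k)$. When the disturbance enters nonlinearly, even a constant disturbance may be impossible to reject.

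## 1 Introduction

Rotating machinery, waves and structural vibration produce disturbances that are well described by finitely many sinusoids. Their asymptotic rejection is part of output regulation theory, developed for linear systems by Davison (1976) and Francis (1977) and for nonlinear systems by Isidori and Byrnes (1990), among others. Unknown frequencies are handled by adaptive internal models (Nikiforov, 1998; Serrani et al., 2001; Ding, 2003; Liu et al., 2009).

Such a design involves two tasks. The first is to find a feedback that works when the state, the parameters and the disturbance are known. The second is to dispense with this knowledge. For nonlinear plants the second task is difficult because the state may escape to infinity before the estimates settle. Existing designs exclude this by structural conditions. For example, the recent work of Zha and Zhang (2026) treats minimum-phase linear time-varying plants with a known control direction, and Harandi (2026) treats matched disturbances in known nonlinear plants.

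Our starting point is the work of He and Huang (2026). For a known nonautonomous plant with measured state, they build an internal model directly from the plant, without regulator equations, and obtain a disturbance observer whose convergence does not depend on the input. This suggests that the second task can always be completed. Their closed-loop results, however, require input-to-state stability (ISS) with respect to the estimation error. For unmatched disturbances they also require persistent excitation (PE), a structural condition and a growth condition. Uncertain plant parameters are left open.

In this paper, we prove three results.

1. **A separation principle (Theorem 4.1).** Consider uncertain plants that are linear up to input-output injection, with additive disturbances of bounded order and an observable linear part. If the full-information problem has a uniform solution (Assumption 2.2), then the global output feedback problem has a finite-dimensional solution. No ISS, PE, matching, growth, minimum-phase or control-direction condition is imposed. The plant parameters need not be distinguishable from the disturbance.
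2. **An exact limit for an intermittent channel (Theorem 5.1).** For a stable scalar plant driven through known pulses by a unit sinusoid with unknown frequency in $[1,2]$, the problem is solvable exactly when the pauses are at most exponentially long in the elapsed time.
3. **Failure for a nonlinear channel (Theorem 5.2).** There is a smooth plant with measured state and a constant disturbance for which the full-information problem is solvable and the adaptive problem is not.

Without disturbances, certainty equivalence has been justified under matching or growth conditions (Praly et al., 1991), under integral ISS (Hespanha et al., 2002), and by adjusting the adaptation rate (Lopez and Slotine, 2021). The closest result is that of Karafyllis et al. (2018). They allow arbitrary nonlinearities and bound the number of parameter changes by a dimension count, an idea that we also use. Their controller is event-triggered, measures the state, needs a convex parameter set and exactly initialized integrators, and does not reject disturbances. Here the parameter set may be nonconvex, and the controller is a differential equation that works from every initial state.

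Several other ingredients have earlier sources. Sharing one filter among many models goes back to Kreisselmeier (1977) and Morse (1996). Search along a prescribed route is due to Mårtensson (1985); see also Pomet (1992) and Tyukin et al. (2013). Discarding candidates that the data contradict follows Safonov and Tsao (1997), and Lemma 2.2 is a form of the counting argument behind the eluder dimension (Russo and Van Roy, 2013).

Section 2 formulates the problem. Section 3 develops the observer, and Section 4 proves the separation principle. Section 5 studies other disturbance channels. Section 6 gives two examples, and Section 7 concludes.

## 2 Preliminaries

Norms are Euclidean, and smooth means $C^\infty$. A continuous function $f(t,a)$ on $[0,\infty)\times\mathbb R^k$ is called *regular* if, on each compact set of values of $a$, it is bounded and Lipschitz in $a$, uniformly in $t$.

Consider the system

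$$
\begin{aligned}
\dot x&=A_0(p)x+B_0(p)\varphi(t,y,u)+E(p)w, &\qquad \dot w&=S(p)w,\\
y&=g(C(p)X,p), & e&=h(t,y,u),
\end{aligned}\tag{1}
$$

where $X=\operatorname{col}(x,w)\in\mathbb R^n$, $u$ is the input, $y$ is the measurement, and $e$ is the regulated error. The unknown constant $p$ lies in a known nonempty closed set $\mathcal P\subset\mathbb R^{n_p}$, which may be unbounded and disconnected.

The matrices are known smooth functions on $\mathbb R^{n_p}$, and $\varphi,g,h$ are known and regular. For $p\in\mathcal P$, the matrix $S(p)$ is skew-symmetric. Thus $E(p)w$ is a trigonometric polynomial with unknown amplitudes, phases and frequencies. We abbreviate the first line of (1) as $\dot X=A(p)X+B(p)\varphi$.

**Assumption 2.1.** There are a smooth matrix $D(p)$ and a locally Lipschitz function $\psi(y)$ such that, for each $p\in\mathcal P$, the map $y\mapsto D(p)\psi(y)$ is the inverse of $g(\cdot,p)$. Moreover, $(C(p),A(p))$ is observable for each $p\in\mathcal P$.

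The first part holds trivially if $y=C(p)X$. Its general form covers mechanical systems with unknown inertia.

**Assumption 2.2.** There is a regular feedback $u=\alpha(t,X,p)$ with the following property. For every $a>0$ there is $b>0$, and for all $r,\varepsilon>0$ there are then $R,T>0$, such that each solution of (1) under this feedback with

$$t_1\ge0,\quad p\in\mathcal P,\quad |p|\le a,\quad |w(t_1)|\le a,\quad |x(t_1)|\le r$$

satisfies $|X(t)|\le R$ for $t\ge t_1$, and satisfies $|X(t)|\le b$ and $|e(t)|\le\varepsilon$ for $t\ge t_1+T$.

**Problem 1.** Find a finite-dimensional control law

$$\dot\chi=f_c(t,\chi,y),\qquad u=h_c(t,\chi,y),\tag{2}$$

with $f_c,h_c$ regular, such that for every $p\in\mathcal P$ and every $X(0),\chi(0)$, the closed-loop solution exists and is bounded on $[0,\infty)$, and $e(t)\to0$.

Regularity and boundedness exclude sliding modes and gains that grow without bound.

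**Remark 2.1.** Open parameter sets are included. Write such a set as $\{p:\varrho(p)>0\}$ with $\varrho\ge0$ smooth, and replace it by the closed set $\{(p,p'):\varrho(p)p'=1\}$. Extend the data by multiplying them by a smooth function of $\varrho(p)p'$ that equals one near $1$ and zero near $0$. Uniformity is then needed only on compact subsets of the open set.

**Remark 2.2.** The plant of He and Huang (2026), with regular $f_1,f_2$, is the case $y=x$, $A_0=0$, $B_0=I$ and $\varphi=\operatorname{col}(f_1,f_2)$. Here $p$ lists distinct positive frequencies for each disturbance channel. Assumption 2.1 holds because, in the linear part, $x\equiv0$ implies $Ew\equiv0$ and hence $w=0$. Amplitudes may vanish, so only an upper bound on the number of sinusoids is needed.

We use the following standard facts. For (i), see Lee (2013, Theorem 2.29). Part (ii) expresses that $\mathbb R^\ell$ is normal and has covering dimension $\ell$ (Engelking, 1978, Chapter 1). Part (iii) follows by concatenating Peano curves that fill larger and larger cubes.

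**Lemma 2.1.**

(i) Every closed subset of $\mathbb R^k$ is the zero set of a smooth nonnegative function. Hence, for two disjoint closed sets, some smooth function with values in $[0,1]$ equals $0$ on the first and $1$ on the second.

(ii) For every finite open cover $\{U_\nu\}$ of $\mathbb R^\ell$, there are closed sets $F_\nu$ and open sets $V_\nu$ with $F_\nu\subset V_\nu\subset U_\nu$, such that the $F_\nu$ cover $\mathbb R^\ell$ and no point lies in more than $\ell+1$ of the $V_\nu$.

(iii) There is a continuous $\gamma:\mathbb R\to\mathbb R^k$ that maps every half-line $[s,\infty)$ onto $\mathbb R^k$.

**Lemma 2.2.** Let $\theta_i,\Delta_i\in\mathbb R^\ell$, $i=1,\dots,\ell+1$. Suppose that $|\theta_i^\top\Delta_{i'}|\le\Lambda$ for all $i,i'$, that $|\theta_i^\top\Delta_{i'}|\le\epsilon$ for $i'<i$, and that $\theta_i^\top\Delta_i\ge m>0$ for all $i$. Then $m^{\ell+1}\le(\ell+1)!\,\epsilon\Lambda^\ell$.

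*Proof.* The matrix $[\theta_i^\top\Delta_{i'}]$ has rank at most $\ell$, so its determinant vanishes. In the expansion of the determinant, the diagonal term is at least $m^{\ell+1}$. Every other term contains an entry below the diagonal. □

## 3 An Adaptive Observer

We append a coordinate $p_0\ge0$ to $p$ and again write $\mathcal P$ for $\mathcal P\times[0,\infty)$. The data do not depend on $p_0$, so both assumptions persist. We denote the true parameter by $p^*$ and set $p_0^*=|w(0)|$. Then $|w(t)|\equiv p_0^*$.

### 3.1 A Canonical Internal Model

Let $v=\operatorname{col}(\psi(y),\varphi(t,y,u))$, and consider the compensator

$$\dot\eta_i=-i\eta_i+v,\qquad i=1,\dots,n,\tag{3}$$

written as $\dot\eta=M\eta+Nv$. As in He and Huang (2026), it is driven by the nonlinearities of the plant and involves no regulator equations. Let $M_0=-\operatorname{diag}(1,\dots,n)$ and $\sigma(t)=\operatorname{col}(e^{-t},\dots,e^{-nt})$.

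**Lemma 3.1.** Under Assumption 2.1, there is a smooth matrix $L(p)$ such that every solution of (1) and (3), under any continuous input, satisfies

$$X(t)=L(p^*)\eta(t)+c^*\sigma(t)\tag{4}$$

for some constant $c^*\in\mathbb R^{n\times n}$.

*Proof.* On the open set where $(C,A)$ is observable, the Moore–Penrose inverse of the observability matrix gives smooth matrices $O_k$ with $\sum_{k=0}^{n-1}O_kCA^k=I$. Substituting

$$A^k=\lambda^kI-\sum_{l=0}^{k-1}\lambda^lA^{k-1-l}(\lambda I-A)$$

gives a polynomial identity $I=\tilde P(\lambda)(\lambda I-A)+\tilde Q(\lambda)C$ with $\deg\tilde P\le n-2$.

Let $\Pi(\lambda)=\prod_{i=1}^n(\lambda+i)$. Then $\Pi(\lambda)I=\tilde R(\lambda)(\lambda I-A)+\Pi(A)$, where $\tilde R$ has leading term $\lambda^{n-1}I$. Hence

$$\Pi(\lambda)I=P(\lambda)(\lambda I-A)+Q(\lambda)C,$$

where $P=\tilde R+\Pi(A)\tilde P$ has leading term $\lambda^{n-1}I$ and $Q=\Pi(A)\tilde Q$.

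Put $P_i=P(-i)/\Pi'(-i)$ and $Q_i=Q(-i)/\Pi'(-i)$. Then $P_i(A+iI)=Q_iC$, and Lagrange interpolation gives $\sum_iP_i=I$. Let $L_i=[Q_iD\ \ P_iB]$. At $p=p^*$ we have $CX=D\psi(y)$, and therefore

$$\frac{d}{dt}(P_iX-L_i\eta_i)=-i(P_iX-L_i\eta_i).$$

Summing the solutions gives (4) with $L=[L_1\ \cdots\ L_n]$. Finally, multiply $L$ by a smooth cutoff that equals one on $\mathcal P$ and is supported in the observable set. □

A *candidate* is a pair $q=(p,c)$ with $c\in\mathbb R^{n\times n}$. Let $\tau$ be a scalar clock, to be specified later, and define

$$\hat X_q=\operatorname{col}(\hat x_q,\hat w_q)=L(p)\eta+c\sigma(\tau),\qquad u_q=\alpha(t,\hat X_q,p).$$

The *residual* of $q$ is $\xi_q=\operatorname{col}(\xi_q^1,\xi_q^2,\xi_q^3)$, where the superscripts are indices and

$$
\begin{aligned}
\xi_q^1&=D(p)\psi(y)-C(p)\hat X_q,\\
\xi_q^2&=L(p)(M\eta+Nv)+cM_0\sigma(\tau)-A(p)\hat X_q-B(p)\varphi(t,y,u),\\
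\xi_q^3&=|\hat w_q|^2-p_0^2 .
\end{aligned}
$$

Let $z\in\mathbb R^\ell$ list the monomials of degree at most four in $(\eta,\sigma(\tau),v)$. There is a smooth function $\theta$ such that

$$|\xi_q|^2=\theta(q)^\top z.\tag{5}$$

The residual has three further properties.

**(R1)** If $p\in\mathcal P$, and either $c=0$ or $\dot\tau=1$, then
$$\dot{\hat X}_q=A(p)\hat X_q+B(p)\varphi(t,y,u)+\xi_q^2,\qquad y=g(C(p)\hat X_q+\xi_q^1,p).$$

**(R2)** The candidate $q^*=(p^*,c^*e^{M_0(t-\tau)})$ satisfies $\hat X_{q^*}=X$. On any interval where $\dot\tau=1$, it is constant and $\xi_{q^*}=0$.

**(R3)** Along each solution, $|\xi_{(p^*,0)}(t)|\le K^*e^{-t}$ for some constant $K^*$.

Property (R1) follows from the definitions and Assumption 2.1, and (R2) follows from (4). For (R3), substitute $\hat X_{(p^*,0)}=X-c^*\sigma(t)$. The first two components become $Cc^*\sigma(t)$ and $(Ac^*-c^*M_0)\sigma(t)$. The third is $O(e^{-t})$ because $|w|\equiv p_0^*$.

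### 3.2 Parameter Estimation

Let $\gamma$ be a curve in the parameter space as in Lemma 2.1(iii). Note that $\xi_{(p,0)}$ depends only on $(p,\eta,v)$. By Lemma 2.1(i), there are smooth functions with these properties:

- $\Phi_0(s)\ge0$ vanishes exactly when $\gamma(s)\in\mathcal P$.
- $\Phi_1(s,\zeta,\eta,v)\ge0$ vanishes exactly when $|\xi_{(\gamma(s),0)}|\le|s\zeta|$.
- $\Phi_{2,i}(s,\hat p_i)$ has the sign of $\gamma_i(s)-\hat p_i$. It is the difference of two functions given by Lemma 2.1(i).

The adaptation law is

$$\dot s=\Phi_0+\Phi_1,\qquad \dot\zeta=-\zeta+\Phi_0+\Phi_1,\qquad \dot{\hat p}_i=\Phi_{2,i}.\tag{6}$$

Its right-hand side is smooth, although $\gamma$ is only continuous.

**Lemma 3.2.** Under Assumption 2.1, along any solution of (1), (3) and (6) on $[0,t^*)$, the variables $s,\zeta,\hat p$ are bounded. If $t^*=\infty$, then $\hat p$ converges to some $p_\infty\in\mathcal P$, and for all $\rho,T>0$,

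$$\lim_{t\to\infty}\int_t^{t+T}\mathbf 1_{\{|\eta|+|v|\le\rho\}}\,|\xi_{(p_\infty,0)}|^2\,dt'=0.\tag{7}$$

*Proof.* We have $\frac{d}{dt}(e^t\zeta)=e^t\dot s\ge\dot s\ge0$. If $\zeta\le0$ at all times, then $s(t)\le s(0)-\zeta(0)$.

Otherwise, $\zeta(t)\ge\delta e^{-t}$ on $[t_1,t^*)$ for some $t_1$ and $\delta>0$. Choose $s^*>\max\{s(t_1),K^*/\delta\}$ with $\gamma(s^*)=p^*$. Regard $\zeta,\eta,v$ as given functions of time. By (R3), the constant $s^*$ solves the first equation of (6) on $[t_1,t^*)$, so uniqueness gives $s(t)<s^*$.

In both cases $s$ is bounded and $\dot s$ is integrable, so $\zeta$ is bounded. Each $\hat p_i$ moves toward the bounded signal $\gamma_i(s)$ and is also bounded.

Now let $t^*=\infty$. Then $s\to s_\infty$ and $\zeta\to0$. Integrability of $\dot s$ gives $\Phi_0(s_\infty)=0$, so $p_\infty:=\gamma(s_\infty)\in\mathcal P$. Fix $\varepsilon>0$. For large $t$, whenever $|\hat p_i-p_{\infty,i}|\ge\varepsilon$, the variable $\hat p_i$ moves toward $p_{\infty,i}$ at a speed bounded away from zero. Thus $\hat p\to p_\infty$.

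Finally, $\Phi_1(s_\infty,0,\eta,v)$ is positive on the compact set where $|\eta|+|v|\le\rho$ and $|\xi_{(p_\infty,0)}|\ge\varepsilon$. For large $t$, the derivative $\dot s$ is therefore bounded away from zero while $(\eta,v)$ lies in this set. The total time spent there is finite. Since the integrand in (7) is bounded and $\varepsilon$ is arbitrary, (7) follows. □

**Remark 3.1.** The limit $p_\infty$ need not equal $p^*$. It is an admissible model that explains the measurements asymptotically, and no more will be needed.

### 3.3 Control with a Fixed Candidate

For integers $j\ge j_0$, let $\mathcal Q_j=\{(p,c):p\in\mathcal P,\ |p|\le j,\ \|c\|\le j\}$, where $j_0\ge1$ is chosen to make these compact sets nonempty. The next lemma shows that a candidate controls the plant correctly while its residual is small, even if the candidate is wrong.

**Lemma 3.3.** Let Assumptions 2.1 and 2.2 hold. For each $j\ge j_0$ there are $b_j>0$ and a nondecreasing function $\beta_j(r)\ge r$ with the following property. For all $\rho,\varepsilon>0$ there are $T\ge1$ and $m>0$ such that, if $q\in\mathcal Q_j$ and $[t_1,t_2]$ is an interval of length at most $3T$ on which

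- $|\eta|,|y|,|u|\le\rho$ and $|\sigma(\tau)|\le j$,
- either $c=0$ or $\dot\tau=1$, and
- $\int_{t_1}^{t_2}\big(|\xi_q|^2+|u-u_q|^2\big)dt\le3m$,

then $|\eta(t)|\le\beta_j(|\eta(t_1)|)$ on $[t_1,t_2]$. Moreover, for $t_1+T\le t\le t_2$,

$$|\eta(t)|\le b_j,\qquad \big|h\big(t,g(C(p)\hat X_q,p),u_q\big)\big|\le\varepsilon.\tag{8}$$

*Proof.* Let $\bar X$ solve (1) with parameter $p$, feedback $\alpha$ and $\bar X(t_1)=\hat X_q(t_1)$. Denote its signals by $\bar y,\bar u,\bar v,\bar e$. Let $\bar\eta$ solve (3) with input $\bar v$ and $\bar\eta(t_1)=\eta(t_1)$.

We have $|\bar X(t_1)|\le\|L(p)\|\,|\eta(t_1)|+j^2$. By Assumption 2.2, regularity and the stability of $M$, all barred signals are bounded in terms of $j$ and $|\eta(t_1)|$. Choose $\beta_j$ so that $|\bar\eta|\le\beta_j(|\eta(t_1)|)-1$.

Suppose in addition that $|\hat w_q(t_1)|\le j+2$. Assumption 2.2 with $a=j+2$ gives an ultimate bound on $\bar v$ that depends only on $j$. Since $M$ is Hurwitz, there are $b_j$, depending only on $j$, and $T=T(j,\rho,\varepsilon)\ge1$ such that

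$$|\bar\eta(t)|\le b_j-1,\qquad|\bar e(t)|\le\varepsilon/2\qquad(t\ge t_1+T).$$

We check that the additional condition holds whenever $t_2-t_1\ge T$ and $9Tm\le1$. In that case $|\xi_q^3|\le1$ at some time of the interval, and at that time $|\hat w_q|\le j+1$. By (R1) and skew-symmetry, $|\hat w_q|$ varies by at most $\int|\xi_q^2|\,dt\le\sqrt{9Tm}\le1$.

On $[t_1,t_2]$, all signals lie in a compact set determined by $j$ and $\rho$. By (R1) and regularity,

$$|y-\bar y|+|u-\bar u|+|v-\bar v|\le K_1\big(|\hat X_q-\bar X|+|\xi_q|+|u-u_q|\big).$$

The Gronwall and Cauchy–Schwarz inequalities give $|\hat X_q-\bar X|+|\eta-\bar\eta|\le K_2\sqrt m$, where $K_2$ depends only on $j,\rho,T$. All conclusions follow for sufficiently small $m$. □

## 4 Tracking and Disturbance Rejection

### 4.1 The Control Law

The law $u=u_{(\hat p,0)}$ alone need not prevent finite escape. We therefore add a nondecreasing scalar $\kappa$ that runs through cycles $[k,k+1]$, $k\ge1$. Each cycle first tries a list of fixed candidates and then returns control to $\hat p$. The measurements determine only the speed of $\kappa$.

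**Design constants.** Let $\ell_0=(\ell+1)^2$. Let $\mathcal B_j(r)$ be one plus the $\ell_0$-fold iterate of the map $r\mapsto\beta_j(r+1)$. Fix a sequence of integers $j_k\ge j_0$ in which every integer $j\ge j_0$ occurs infinitely often. Set $R_0=1$. For $k=1,2,\dots$, make the following choices in order.

**(D1)** Put $R_k=\mathcal B_{j_k}(R_{k-1}+2)$. Then $R_k\ge R_{k-1}+3$.

**(D2)** Let $\rho_k\ge R_k+2$ bound $|g(C(p)\hat X_q,p)|$ and $|u_q|$ whenever $|\eta|\le R_k+2$ and $|p|,\|c\|,|\sigma(\tau)|\le j_k+k$. Here $p$ need not lie in $\mathcal P$. Let $Z_k>0$ bound $|z|$ whenever $|\eta|,|y|,|u|\le\rho_k$ and $|\sigma(\tau)|\le j_k+k$.

**(D3)** Take $T_k,m_k$ from Lemma 3.3 with $(j,\rho,\varepsilon)=(j_k,\rho_k,1)$. Put $Y_k=(3\ell_0T_k+1)Z_k$ and $\Theta_k=1+\max_{\mathcal Q_{j_k}}|\theta|$.

**(D4)** Choose $0<\epsilon_k\le m_k/2$ with $4\epsilon_k(\ell+1)!\,(\Theta_kY_k)^\ell<(m_k/2)^{\ell+1}$. Put
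$$W_k=\frac{\Theta_k}{\epsilon_k}\Big(k+\sum_{k'<k}W_{k'}Y_{k'}\Big).$$

**(D5)** Choose finitely many $q_{k,\nu}\in\mathcal Q_{j_k}$ such that each point of $\theta(\mathcal Q_{j_k})$ is within $\epsilon_k/Y_k$ of some $\theta(q_{k,\nu})$.

**(D6)** Apply Lemma 2.1(ii) to the open cover
$$U_{k,\nu}=\Big\{G\in\mathbb R^\ell:\ \theta(q_{k,\nu})^\top G<\min_{\nu'}\theta(q_{k,\nu'})^\top G+\epsilon_k\Big\}$$
to obtain sets $F_{k,\nu}\subset V_{k,\nu}\subset U_{k,\nu}$.

**Layout of a cycle.** Call $[k+0.1,k+0.5]$ the *trial zone* and $[k+0.6,k+0.9]$ the *tracking zone*. In the interior of the trial zone, place $\ell+1$ disjoint closed intervals, called *rounds* and numbered from left to right. In each round, place disjoint closed *slots* of a common length $3l_k$, one for each $\nu$. Slot $(k,i,\nu)$ is the $\nu$th slot of round $i$. The *core* of a slot or tracking zone is its closed middle third.

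Choose smooth functions of $\kappa\in\mathbb R$ as follows.

- $\vartheta$ takes values in $[0,1]$, equals $1$ on the trial zones, and equals $0$ on the tracking zones.
- $\mathbf q$ equals $q_{k,\nu}$ on slot $(k,i,\nu)$. Its two components have norm at most $j_k$ on cycle $k$.
- For $i=1,\dots,\ell+1$, the function $\varpi_i$ vanishes for $\kappa\le1$. On cycle $k$, it takes values in $[0,W_k]$, equals $W_k$ on round $i$, and vanishes outside an interval around that round. These $\ell+1$ intervals are disjoint and lie in the trial zone.
- $\Gamma_0\ge0$ vanishes exactly on the cores of the tracking zones, and equals $l_k/T_k$ on the $k$th trial zone.

**Speed selection.** Introduce states $G_1,\dots,G_{\ell+1}\in\mathbb R^\ell$, collected in $G$. In slot $(k,i,\nu)$, write

$$\bar G_i=\frac1{W_k}\sum_{i'<i}G_{i'},\qquad \mathcal J=\frac{\theta(q_{k,\nu})^\top G_i}{W_k}.$$

Let $\mathcal F$ be the set of $(\kappa,\eta,G)$ for which at least one of the following holds:

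(a) $\kappa$ is not in the interior of any slot or tracking zone;

(b) $\kappa\in[k,k+1]$ and $|\eta|\ge R_k+1$, for some $k$;

(c) $\kappa$ is in some slot $(k,i,\nu)$, and either $\bar G_i\notin V_{k,\nu}$ or $\mathcal J\ge2m_k$.

Let $\mathcal Z$ be the set on which, for some $k$, we have $|\eta|\le R_k$ and one of the following holds:

(d) $\kappa$ is in the core of the $k$th tracking zone;

(e) $\kappa$ is in the core of some slot $(k,i,\nu)$, with $\bar G_i\in F_{k,\nu}$ and $\mathcal J\le m_k$.

The sets $\mathcal F$ and $\mathcal Z$ are closed and disjoint. Choose a smooth $\Gamma(\kappa,\eta,G)\in[0,1]$ that equals $1$ on $\mathcal F$ and $0$ on $\mathcal Z$. The control law consists of (3), (6) and

$$
\begin{aligned}
u&=\vartheta(\kappa)\,u_{\mathbf q(\kappa)}+(1-\vartheta(\kappa))\,u_{(\hat p,0)},\\
\dot\tau&=\vartheta(\kappa),\qquad \dot G_i=\varpi_i(\kappa)z,\\
\dot\kappa&=\Gamma_0(\kappa)+\Gamma(\kappa,\eta,G)\big(1+|M\eta+Nv|^2\big).
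\end{aligned}\tag{9}
$$

Since $u$ depends only on $t$ and the controller state, there is no algebraic loop, and the law has the form (2). It is smooth if $\varphi,\psi,\alpha$ are smooth, and time-invariant if $\varphi,\alpha$ are time-invariant.

### 4.2 The Separation Principle

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, the control law (3), (6), (9) solves Problem 1. Along every solution, $\hat p$ converges to a point of $\mathcal P$, and after a finite time

$$u=\alpha(t,L(\hat p)\eta,\hat p).$$

*Proof.* Consider a maximal solution on $[0,t^*)$. Call a time *fast* if $(\kappa,\eta,G)\in\mathcal F$. At fast times $\dot\kappa\ge1+|\dot\eta|^2$. Hence, within one cycle, the fast times have measure at most one, and the integral of $|\dot\eta|$ over them is at most one.

*Step 1: preliminary bounds.* While $\kappa\le1$, every time is fast, so $\eta$ has bounded variation. Let $r_k$ be the value of $|\eta|$ at the first time spent in cycle $k$. By (b),

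$$|\eta|\le\max\{r_k,R_k+1\}+1\quad\text{during cycle }k.\tag{10}$$

Both $\tau$ and $t-\tau$ are nondecreasing. Using Lemma 3.2, we can therefore fix an integer $j\ge j_0$ that bounds

$$|p^*|,\quad|\hat p(t)|,\quad|\sigma(\tau(t))|,\quad\|c^*e^{M_0(t-\tau(t))}\|$$

on $[0,t^*)$. In particular, $q^*\in\mathcal Q_j$ at all times.

In Steps 2–5, we assume that $\kappa$ is unbounded and derive a contradiction.

*Step 2: data from earlier cycles become negligible.* By (10), $r_{k+1}\le\max\{r_k,R_k+1\}+1$, while $R_k$ grows by at least three per cycle. Thus, for all large $k$, we have $r_k\le R_{k-1}+2$, and $|\eta|\le R_k+2$ during cycle $k$. By (R2) and (D2), for large $k$ we also have $|y|,|u|\le\rho_k$ and $|z|\le Z_k$ during that cycle.

The vector $\bar G_i$ is constant during round $i$. Call slot $(k,i,\nu)$ *enabled* if $\bar G_i\in V_{k,\nu}$. By (D6), a cycle has at most $\ell_0$ enabled slots. Each lasts at most $3T_k$, and the rest of the trial zone is fast. Hence the trial zone lasts at most $3\ell_0T_k+1$.

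Let $G_i^0$ be the value of $G_i/W_k$ at the start of cycle $k$, and let $\Delta_i$ be its increment over the cycle. For all large $k$,

$$\sum_i|\Delta_i|\le Y_k,\qquad \sum_i|\theta(q)^\top G_i^0|\le\epsilon_k\quad(q\in\mathcal Q_{j_k}).\tag{11}$$

The first inequality follows from the bounds just obtained. Summing it over earlier cycles shows that $W_k\sum_i|G_i^0|$ is at most a constant plus $\sum_{k'<k}W_{k'}Y_{k'}$. The second inequality then follows from (D4).

Call cycle $k$ *good* if $j_k=j$ and $k$ is large enough for all these estimates. There are infinitely many good cycles.

*Step 3: the trials cause a bounded overshoot.* Consider an enabled slot of a good cycle, with candidate $q$. By (5), $\theta(q)^\top G_i$ is nondecreasing in time. Thus $\mathcal J\ge-\epsilon_k$ on entering the slot, by (11), and $\dot{\mathcal J}=|\xi_q|^2$ within it.

Call the initial part of the slot on which $\mathcal J<2m_k$ *active*. The remainder is fast. On the active part,

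$$u=u_q,\qquad\dot\tau=1,\qquad\int|\xi_q|^2dt\le2m_k+\epsilon_k\le3m_k,$$

so Lemma 3.3 applies.

Before its tracking zone, the cycle consists of at most $\ell_0$ active intervals separated by fast intervals. Each fast interval increases $|\eta|$ by at most one. Therefore, if $t'$ is the start of the cycle or the end of one of its slots, then

$$|\eta(t)|\le\mathcal B_j(|\eta(t')|)\tag{12}$$

from $t'$ until the tracking zone is entered. In particular, (D1) gives $|\eta|\le R_k$ throughout the trial zone.

*Step 4: at least one trial is completed.* In each round $i$ of a good cycle, select a slot with $\bar G_i\in F_{k,\nu}$, and call its candidate $q_i$. During that round,

$$\bar G_i=\sum_{i'<i}(G_{i'}^0+\Delta_{i'}).$$

By (R2), $q^*$ is constant in the trial zone and $\theta(q^*)^\top\Delta_{i'}=0$ for all $i'$. Hence (D5) and (11) give $\min_\nu\theta(q_{k,\nu})^\top\bar G_i\le2\epsilon_k$, and (D6) gives $\theta(q_i)^\top\bar G_i\le3\epsilon_k$. Each $\theta(q_i)^\top\Delta_{i'}$ is nonnegative by (5). Using (11) again, we obtain

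$$0\le\theta(q_i)^\top\Delta_{i'}\le4\epsilon_k\qquad(i'<i).$$

Suppose that $\mathcal J$ exceeded $m_k$ at some time in every selected slot. Then $\theta(q_i)^\top\Delta_i\ge m_k-\epsilon_k\ge m_k/2$ for all $i$. Lemma 2.2 with $\Lambda=\Theta_kY_k$ would contradict (D4).

Thus $\mathcal J\le m_k$ throughout some selected slot, which is then entirely active. Since $|\eta|\le R_k$, condition (e) gives $\Gamma=0$ on its core. The slot therefore lasts at least $T_k\ge1$, and Lemma 3.3 gives $|\eta|\le b_j$ at its end.

It follows that $t^*=\infty$. Moreover, by (12), the tracking zone of every good cycle is entered with

$$|\eta|\le r^*:=\mathcal B_j(b_j).$$

This bound does not depend on $k$.

*Step 5: the search stops.* Let $q_\infty=(p_\infty,0)\in\mathcal Q_j$, with $p_\infty$ from Lemma 3.2. Consider the times at which $\kappa$ is in a tracking zone and $|\eta|\le\beta_j(r^*)+1$. At these times $u=u_{(\hat p,0)}$, and $|\eta|,|y|,|u|$ are bounded by some $\rho$ independent of $k$. Take $T,m$ from Lemma 3.3 for $(j,\rho,1)$.

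By (7) and $\hat p\to p_\infty$, the hypotheses of Lemma 3.3 hold for $q_\infty$ on every sufficiently late interval of such times with length at most $T$.

Now start at the entry into the tracking zone of a sufficiently late good cycle. For the next $T$ units of time, or until the zone is left, $|\eta|$ cannot reach $\beta_j(r^*)+1$. Indeed, up to the first such time the lemma gives $|\eta|\le\beta_j(r^*)$. If the zone has not been left after $T$ units, the lemma also gives $|\eta|\le b_j\le r^*$, and the argument can be repeated.

Hence $|\eta|\le\beta_j(r^*)$ throughout the zone. If $k$ is so large that $R_k\ge\beta_j(r^*)$, condition (d) gives $\dot\kappa=0$ on the core. Then $\kappa$ cannot cross the core, which is a contradiction.

*Step 6: boundedness and convergence.* We have shown that $\kappa$ is bounded. By (10), (4) and Step 1, the signals $\eta,X,y,u,z$ are bounded. The states $\tau$ and $G$ have bounded derivatives, and $s,\zeta,\hat p$ are bounded. Thus $t^*=\infty$.

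The limit of $\kappa$ is a zero of $\Gamma_0$, so it lies in the interior of a tracking zone. After a finite time, $\tau$ and $G$ are therefore constant and $u=u_{(\hat p,0)}$. In particular, the whole solution is bounded.

Let $q_\infty=(p_\infty,0)$ as before. Given $\varepsilon>0$, Lemmas 3.2 and 3.3 yield (8) for $q_\infty$ on $[t-T,t]$ for all large $t$. Hence

$$h\big(t,g(C(p_\infty)\hat X_{q_\infty},p_\infty),u_{q_\infty}\big)\to0.\tag{13}$$

The signals $X$ and $\eta$ are bounded and have bounded derivatives, so $\xi^1_{q_\infty}$ is Lipschitz in time. By (7), it tends to zero. Then (R1) gives $y-g(C(p_\infty)\hat X_{q_\infty},p_\infty)\to0$. Since also $u-u_{q_\infty}\to0$, (13) and the regularity of $h$ imply $e\to0$. □

**Remark 4.1.** The design has to avoid a circular dependence. More trials cause a larger overshoot, a larger overshoot requires more accurate candidates, and greater accuracy lengthens the list of trials. Lemma 2.2 limits the number of rounds, and Lemma 2.1(ii) limits the number of enabled slots in each round. Neither limit depends on the accuracy. This is why $R_k$ can be chosen before the candidates.

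**Remark 4.2.** Dynamic full-information laws are included by appending their states to $x$ and $y$, and the derivatives of those states to $u$. Any solution of Problem 1 is itself such a law. Thus, up to dynamic extension, the only requirement of Assumption 2.2 that solvability does not already imply is the uniformity of $b$, $R$ and $T$.

**Remark 4.3.** For the plant of Remark 2.2, let $e=x-x_d(t)$ with $x_d$ bounded and continuous. Assumption 2.2 holds if a regular known-disturbance feedback gives a $\mathcal{KL}$ estimate for $e$, uniformly in the initial time and on compact sets of $(w,p)$. Theorem 4.1 then achieves the control objective of He and Huang (2026), for matched and unmatched disturbances, without their ISS, PE, structural and growth conditions. It also allows $f_1,f_2$ to depend affinely on unknown parameters. Their controller is much simpler where it applies.

## 5 Other Disturbance Channels

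Some restriction on nonlinearities in unmeasured plant states is known to be necessary for global output feedback (Mazenc et al., 1994). We now show that a restriction on the disturbance channel is necessary too, even when the plant state is measured.

### 5.1 An Intermittent Channel

Let $\mu_0:\mathbb R\to[0,1]$ be smooth and positive exactly on $(0,1)$. Let $t_1\ge1$ and $t_{k+1}\ge t_k+3$ be known times, and put $\mu(t)=\sum_k\mu_0(t-t_k)$. Consider

$$\dot x=-x+\mu(t)(u+d(t)),\qquad d(t)=\cos(\omega t+\phi),\qquad y=e=x.\tag{14}$$

The full-information law $u=-d$ gives $\dot x=-x$.

**Theorem 5.1.** There is a control law (2) that gives bounded solutions of (14) with $x\to0$, for all $\omega\in[1,2]$, all $\phi$ and all $(x(0),\chi(0))$, if and only if

$$\sup_k\frac{\ln t_{k+1}}{t_k}<\infty.\tag{15}$$

When (15) holds, the control law can be chosen smooth.

*Proof. Necessity.* Suppose that such a law exists and that (15) fails. Take $\phi=0$ and write $Y=\operatorname{col}(x,\chi)$.

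Consider two closed-loop solutions $Y,Y'$ with disturbances $d,d'$ and with $Y(t_{k+1})=Y'(t_{k+1})$. Suppose that $|Y|,|Y'|\le r$ and $|x|,|x'|\le\varepsilon$ on $I_k=[t_{k+1},t_{k+1}+1]$. Gronwall's inequality for the controller bounds $|\chi-\chi'|$ and $|u-u'|$ by a multiple of $\varepsilon$. Integrating (14) then gives

$$\max_{t\in I_k}\Big|\int_{t_{k+1}}^t\mu\,(d-d')\,dt'\Big|\le K_r\varepsilon,\tag{16}$$

where $K_r>0$ does not depend on $k$. By compactness,

$$\delta_0:=\min_{\omega\in[1,2],\,\phi}\ \max_{0\le t\le1}\Big|\int_0^t\mu_0(t')\cos(\omega t'+\phi)\,dt'\Big|>0.$$

For positive integers $r,T$, let $\mathcal E_{r,T}$ be the set of $(Y(0),\omega)$ for which $|Y(t)|\le r$ for all $t$ and $|x(t)|\le\delta_0/K_r$ for $t\ge T$. These sets are closed and cover all pairs $(Y(0),\omega)$. By Baire's theorem, one of them has an interior point with $\omega<2$. Let $Y$ be the corresponding solution.

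Put $\omega'=\omega+\pi/t_{k+1}$. Let $Y'$ solve the closed-loop equation for $\omega'$ with $Y'(t_k+1)=Y(t_k+1)$. On $[0,t_k+1]$, we have $|d-d'|\le\pi(t_k+1)/t_{k+1}$. Let $K$ be a Lipschitz constant of the closed loop on the ball of radius $r+1$. Applying Gronwall's inequality backward in time gives

$$|Y'(t)-Y(t)|\le\frac{\pi(t_k+1)^2e^{K(t_k+1)}}{t_{k+1}}$$

as long as the difference is at most one. Since (15) fails, the right-hand side tends to zero along a subsequence. For large $k$ in this subsequence, $Y'$ extends back to $t=0$ and $(Y'(0),\omega')\in\mathcal E_{r,T}$.

Because $\mu=0$ on $[t_k+1,t_{k+1}]$, the two solutions still agree at $t_{k+1}$. For $t_{k+1}\ge T$, the left-hand side of (16) is therefore at most $\delta_0$. On the other hand, $|d+d'|\le\pi/t_{k+1}$ on $I_k$, so it is at least $2\delta_0-\pi/t_{k+1}$. This is a contradiction for large $k$.

*Sufficiency.* Let $t_{k+1}\le e^{Kt_k}$ for all $k$, with $K\ge1$. We first select a subsequence of the pulse times. Put $s_1=t_1$. Let $s_{i+1}$ be the last pulse time in $(s_i,2s_i]$ if there is one, and the first pulse time after $s_i$ otherwise. Then

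$$s_i+3\le s_{i+1}\le e^{Ks_i},\qquad s_{i+2}>2s_i.$$

Fix a nonzero smooth $\upsilon\ge0$ with compact support in $(0,1)$. With $\mathrm j=\sqrt{-1}$, the number $\hat\upsilon(\omega)=\int\upsilon(t)e^{\mathrm j\omega t}dt$ has positive imaginary part for $0<\omega<\pi$. Write $d(s_i+t)=\operatorname{Re}(a_ie^{\mathrm j\omega t})$ with $|a_i|=1$, and define

$$\mathsf m_l=(-1)^l\int_0^1\upsilon^{(l)}(t)\,d(s_i+t)\,dt=\operatorname{Re}\big((\mathrm j\omega)^la_i\hat\upsilon(\omega)\big),\qquad l=0,\dots,3.$$

Then

$$\omega^2=-\frac{\mathsf m_0\mathsf m_2+\mathsf m_1\mathsf m_3}{\mathsf m_0^2+\mathsf m_1^2},\qquad a_i=\frac{\mathsf m_0-\mathrm j\,\mathsf m_1/\omega}{\hat\upsilon(\omega)}.$$

These expressions are smooth near the compact set of possible vectors $\mathsf m$. Hence there are smooth compactly supported functions $\Omega:\mathbb R^4\to\mathbb R$ and $\mathcal A:\mathbb R^4\to\mathbb C$ with $\Omega(\mathsf m)=\omega$ and $\mathcal A(\mathsf m)=a_ie^{3\mathrm j\omega/2}$.

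Within a pulse, $d=(\dot x+x)/\mu-u$. Integration by parts gives

$$\mathsf m=\int_0^1\big(b_1(t)x(s_i+t)+b_2(t)u(s_i+t)\big)dt$$

for fixed smooth $\mathbb R^4$-valued functions $b_1,b_2$ with compact support in $(0,1)$.

The controller has three units, each with state $(r,\varrho)\in\mathbb R^4\times\mathbb C$. They are assigned to the indices $i\ge3$ in rotation and are idle before their first use. The unit assigned to $i$ goes through three phases.

- On $[s_{i-2}+2,s_i]$, let $\dot r=-\lambda r$ and $\dot\varrho=-\lambda(\varrho-1)$. Here $\lambda(t)\in[0,4K]$ is smooth, vanishes near the endpoints, and equals $4K$ outside a set of length one.
- On $[s_i,s_i+1]$, let $\dot r=b_1(t-s_i)x+b_2(t-s_i)u$ and $\dot\varrho=0$.
- On $[s_i+1,s_{i+1}+2]$, let $\dot r=0$ and $\dot\varrho=\mathrm j\,\iota\,\Omega(r)\varrho$. Here $\iota(t)\in[0,1]$ is smooth, vanishes near the endpoints, equals one on $[s_i+2,s_{i+1}+1]$, and has integral $1/2$ over $[s_i+1,s_i+2]$.

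The input $u$ is the sum of $-\iota\operatorname{Re}(\mathcal A(r)\varrho)$ over the units in their third phase. This control law is smooth and regular.

For each unit, $|\varrho|\le\max\{1,|\varrho(0)|\}$, so $u$ and $x$ are bounded. The state $r$ is bounded because its bounded increments alternate with contractions by a factor at most $e^{-12K}$.

Since $s_i-s_{i-2}>s_i/2$, we have $|r|+|\varrho-1|=O(e^{-2Ks_i})$ at time $s_i$. Thus $r=\mathsf m+O(e^{-2Ks_i})$ in the third phase. On $[s_i+2,s_{i+1}+1]$, it follows that

$$|u+d|=O(s_{i+1}e^{-2Ks_i})=O(e^{-Ks_i}).$$

On the remaining intervals $[s_i+1,s_i+2]$ we have $\mu=0$. Therefore $\mu(u+d)\to0$, and $x\to0$. □

**Remark 5.1.** This obstruction is caused by the unknown frequency. If $\omega$ is known, then (14) has the form (1) without $w$, with $\varphi=\mu(t)\operatorname{col}(u,\cos\omega t,\sin\omega t)$ and unknown constant coefficients. Theorem 4.1 then gives a solution for every sequence $t_k$.

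### 5.2 A Nonlinear Channel

Let $\mu_1:\mathbb R^2\to[0,1]$ be smooth, with $\mu_1(a)=1$ for $|a|\le1/2$ and $\mu_1(a)=0$ for $|a|\ge1$. Consider

$$\dot x_1=\big(1-2\mu_1(x_1(x_2-d))\big)x_1,\qquad\dot x_2=\frac{u}{\sqrt{1+|u|^2}},\tag{17}$$

where $x_1\in\mathbb R$, $x_2,u\in\mathbb R^2$, $y=x$ and $e=x_1$. The disturbance $d\in[0,1]^2$ is constant.

**Theorem 5.2.** For (17), the feedback $u=-4(x_2-d)$ has the properties in Assumption 2.2. Nevertheless, for every control law (2) and every $\chi(0)$, there are $x(0)$ and $d\in[0,1]^2$ for which the closed-loop solution is unbounded.

*Proof.* Under the stated feedback, $\delta=|x_2-d|$ satisfies $\dot\delta\le-\min\{1/2,2\delta\}$, while $|x_1(t)|\le|x_1(0)|e^t$. Hence $|x_1|\delta\le1/2$ after a time that is uniform on bounded sets of initial states. From then on $\dot x_1=-x_1$. This proves the first claim.

For the second, connect the controller to the auxiliary plant obtained by setting $\mu_1\equiv0$, with $x_1(0)=r\ge40$ and $x_2(0)=0$. The maximal solution does not depend on $d$. It is unbounded, since it either escapes in finite time or has $x_1=re^t\to\infty$.

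Since $|\dot x_2|\le1$, the points $d$ with $|x_2(t)-d|<e^{-t}/r$ for some $t\in[k,k+1)$ are covered by at most $2re^k$ discs of radius $2e^{-k}/r$. Summing over $k\ge0$, their total area is at most

$$\frac{8\pi}{r(1-e^{-1})}<1.$$

Some $d\in[0,1]^2$ lies outside all these discs. For this $d$, the term $\mu_1$ vanishes along the auxiliary solution, which therefore also solves the true closed loop. □

## 6 Two Examples

### 6.1 A Flexible-Joint Manipulator

Consider a manipulator of the type studied by He and Huang (2026), now with unknown physical parameters and an additional disturbance on the links:

$$
\begin{aligned}
\frac{d}{dt}\big(H(\mathsf q_1)\dot{\mathsf q}_1\big)&=\nabla_{\mathsf q_1}\Big(\tfrac12\dot{\mathsf q}_1^\top H(\mathsf q_1)\dot{\mathsf q}_1-U(\mathsf q_1)\Big)+K_0(\mathsf q_2-\mathsf q_1)+d_1,\\
J\ddot{\mathsf q}_2&=-K_0(\mathsf q_2-\mathsf q_1)+u+d_2 .
\end{aligned}
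$$

Let $H,U,K_0,J$ be smooth and affine in unknown parameters, which range over an open set where $H,K_0,J$ are positive definite. The disturbances $d_1,d_2$ are as in Remark 2.2. Positions and velocities form the measurement $y$. The error is $e=\mathsf q_1-\mathsf q_d(t)$, where $\mathsf q_d$ is smooth and is bounded together with its first four derivatives.

Take $x=\operatorname{col}(\mathsf q_1,\mathsf q_2,H\dot{\mathsf q}_1,J\dot{\mathsf q}_2)$. Then $x=D(p)\psi(y)$ is an invertible function of $y$, and the equations have the form (1) with $A_0=0$. Observability follows as in Remark 2.2.

For fixed $(t,w,p)$, the variables $(e,\dot e,\ddot e,e^{(3)})$ are global coordinates. The derivative $e^{(4)}$ is affine in $u$, with invertible coefficient $H^{-1}K_0J^{-1}$. Choose $\alpha$ so that $(d/dt+1)^4e=0$. The change of coordinates and its inverse are bounded on compact sets, uniformly in $t$, so Assumption 2.2 holds.

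Theorem 4.1 gives global asymptotic tracking with unknown inertias, stiffnesses and frequencies, despite the unmatched disturbance $d_1$.

### 6.2 A Non-Minimum-Phase Plant

Consider

$$\dot x_1=p_1x_1+x_2+x_2^3+d,\qquad\dot x_2=x_1+p_2x_2^2+p_3u,\qquad y=e=x_2,$$

where $p_1>0$, $p_2\in\mathbb R$ and $p_3\ne0$ are unknown, and $d=E_0w$ is a scalar disturbance as in Remark 2.2. The zero dynamics are unstable, the control direction is unknown, and only the error is measured.

The plant has the form (1) with $\varphi=\operatorname{col}(y+y^3,y^2,u)$. In its linear part, $y\equiv0$ implies successively $x_1\equiv0$, $d\equiv0$ and $w=0$. Thus Assumption 2.1 holds.

The variable $\tilde x_1=x_1-E_0(S-p_1I)^{-1}w$ satisfies

$$\dot{\tilde x}_1=p_1\tilde x_1+x_2+x_2^3.$$

Hence $(\tilde x_1,\dot{\tilde x}_1)$ are global coordinates, and $u$ enters $\ddot{\tilde x}_1$ with the nonzero coefficient $p_3(1+3x_2^2)$. The feedback that imposes $(d/dt+1)^2\tilde x_1=0$ satisfies Assumption 2.2. By Theorem 4.1 and Remark 2.1, one smooth time-invariant error feedback regulates the entire family globally.

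## 7 Conclusion

For observable plants that are linear up to input-output injection, with additive trigonometric-polynomial disturbances of bounded order, we have shown that a uniform full-information solution yields a global finite-dimensional output feedback solution. Both the parameters and the frequencies may be unknown. The implication can fail when the disturbance enters through a vanishing gain or through a nonlinearity, and we found the exact solvability threshold for a scalar intermittent channel.

The controller of Section 4 establishes solvability. We do not claim Lyapunov stability, a convergence rate or robustness to measurement noise, and its transients may be very large. Designs with useful transient bounds, and the case of autonomous plants that depend analytically on the disturbance, are left open.
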